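# Dynamic Benchmark Targeting under Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker with discount factor $\delta$ chooses among finitely many benchmarks and observes only a signal about the state. After every history, she wants her expected discounted payoff to be within $\varepsilon$ of each benchmark's. For every problem with finitely many states, we find the order of the smallest attainable $\varepsilon$ as $\delta\to1$. If states are exogenous, the order is the same as under commitment. If states may respond to past play, and benchmarks are evaluated at the realized states, the four known classes of partial monitoring problems become five. In the new class the lack of commitment costs a factor of order $\sqrt{\ln(1/(1-\delta))}$. For the $n$-armed bandit, as $z=(n-1)(1-\delta)\to0$, the smallest error is of order $\sqrt z$ with exogenous states and equals $(\frac12+o(1))\sqrt{z\ln(1/z)}$ with responsive states.

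*Keywords:* Dynamic consistency, commitment, partial monitoring, bandits, regret.

*JEL classification numbers:* C44, C73, D81, D83

## 1 Introduction

This paper is about decision makers who cannot commit to a rule and who do not see what their other options would have paid.

How much should a shop stock if it never sees the demand that it fails to serve?

How should a tax office choose among audit policies if it learns only the yield of the policy in use, while taxpayers adjust to what it did before?

Schlag and Zapechelnyuk (2017) propose a criterion for decision makers who have no model of their environment. At every date, the present value of future payoffs should be within an error bound $\varepsilon$ of that of each of $n$ benchmarks. With observed and exogenous states, they attain an error of order $((1-\delta)\ln n)^{1/3}$. They ask for the smallest attainable error, and they sketch an extension to unobserved foregone payoffs without deriving a bound for it.

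Commitment should matter most in that extension. A committed decision maker can neglect a benchmark that has done badly for a long time, because her lead protects her. Without commitment, the lead is sunk. She must always be ready for the benchmark to recover, and she can detect a recovery only by paying for experiments.

We determine what this readiness costs, up to problem-dependent constants, for every finite information structure.

With exogenous states it costs only a constant factor. We construct a rule that opens small trials at random dates and continues each trial while it shows a profit. Successful trials pay for the revisions that they trigger.

With states that may respond to past play, the cost can be unbounded. This happens exactly when two conditions hold together: nearly optimal choices suffice to compare nearly optimal benchmarks, and the feedback from some choice cannot tell whether that choice is a mistake. Bandit problems are of this kind. For them we also find the exact leading constant, uniformly in the number of arms.

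**Related Literature.** Under commitment, finite partial monitoring problems fall into four classes, with average regret over $T$ periods of order $0$, $T^{-1/2}$, $T^{-1/3}$ or $1$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019a). The bandit rate is $\sqrt{n/T}$ (Audibert and Bubeck, 2010). Our statements about commitment are discounted versions of these results. With observed states, gradient descent with a constant step (Zinkevich, 2003) already gives a square-root error after every history. Our contribution is to show that the second class splits under dynamic consistency with responsive states, to locate the split, and to show that it disappears with exogenous states.

For bandits, Exp3.S and its relatives have average regret $O(\sqrt{n\ln(nT)/T})$ on every window of a given length $T$ (Auer et al., 2002; Luo et al., 2018). To our knowledge, it was not known whether a guarantee after every history needs a logarithm. The lower bounds of Daniely et al. (2015) and Daniely and Mansour (2019) require good performance on several time scales at once. So do the results on adaptive opponents of Marinov and Zimmert (2021) and Qian and Wei (2026). Our decision maker has a single, known discount factor.

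We use several known methods. Sets of continuation guarantees follow Abreu et al. (1990) and Kamble et al. (2016), and concave functions of beliefs follow Aumann and Maschler (1995). The comparison of regret with information is due to Russo and Van Roy (2016). Lattimore and Szepesvári (2019b) extend it to partial monitoring, and Lattimore and György (2021) convert it into decision rules. Our trials are relatives of the tests of Page (1954) and of the auxiliary routines of Zhang (2026), who obtains switching regret against exogenous sequences that is optimal up to logarithms.

## 2 Example

Consider a discrete version of the inventory problem of Schlag and Zapechelnyuk (2017). Each day a retailer stocks $a\in\{0,\dots,n-1\}$ units, and demand is $\omega\in\{0,\dots,n-1\}$. She earns $\pi>0$ per unit sold and pays $c>0$ per unit left over. Her benchmarks are the constant stock levels. Raising the stock from $a$ to $a+1$ changes her profit by
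$$(\pi+c)\mathbf 1\{\omega>a\}-c.$$

Suppose first that she records her sales and also whether any customer was turned away. Then every stock level reveals whether one unit more or less would have been better. Her smallest error is of order $\sqrt{1-\delta}$, with or without commitment.

Suppose next that she records only her sales. To find out whether $a+1$ beats $a$, she must now stock more than $a$. With commitment, or with exogenous demand, the order of her error is unchanged. If she cannot commit and demand may respond to her past decisions, the order rises to $\sqrt{(1-\delta)\ln(1/(1-\delta))}$. (For the value of a lost-sales indicator under i.i.d. demand, see Besbes and Muharremoglu, 2013.)

Finally, suppose that she sees sales only on days when she pays for an audit. Then the order is $(1-\delta)^{1/3}$ in all these cases. So commitment has unbounded value only at the intermediate level of information.

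## 3 Benchmark Targeting under Partial Monitoring

### 3.1 Model

A *problem* consists of a set $A$ of $n\ge2$ benchmarks, a finite set $\Omega$ of states, a payoff function $u:A\times\Omega\to[0,1]$, and a signal function $y$ on $A\times\Omega$. In period $t$ the decision maker follows a benchmark $a_t$, receives $u(a_t,\omega_t)$, and observes only $y(a_t,\omega_t)$. The state includes whatever the benchmarks recommend, so we also call benchmarks *actions*. In the *bandit problem*, $\Omega=\{0,1\}^A$ and $u(a,\omega)=y(a,\omega)=\omega(a)$.

A history is a finite sequence of actions and signals. A *decision rule* maps histories to mixed actions. A history is *reachable* if it has positive probability under the rule for some sequence of states.

An *exogenous* environment is a fixed sequence of states. A *responsive* environment maps each history to a distribution of the next state, which is drawn independently of the current action. Exogenous environments are a special case.

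The regret against benchmark $i$, when play starts from a history $h$ of length $t_0-1$, is
$$R_i(h)=(1-\delta)\,\mathbb E\sum_{t\ge t_0}\delta^{t-t_0}\big(u(i,\omega_t)-u(a_t,\omega_t)\big).$$
As in Hannan (1957), the benchmark is evaluated at the states that actually occur.

**Definition 1.** A rule has *error bound* $\varepsilon$ for a class of environments if $R_i(h)\le\varepsilon$ for every benchmark $i$, every reachable history $h$, and every environment in the class.

Let $\varepsilon^E$ and $\varepsilon^R$ be the infima of the attainable error bounds for exogenous and for responsive environments. Let $\varepsilon^C$ be the infimum under commitment, where environments are responsive but only the empty history counts. Both $\varepsilon^C$ and $\varepsilon^E$ are at most $\varepsilon^R$.

### 3.2 Optimal Error Bounds

Write $u_a=u(a,\cdot)\in\mathbb R^\Omega$, and let $Q_a$ be the set of beliefs $q\in\Delta(\Omega)$ at which $a$ is optimal. An action $a$ is *essential* if $Q_a$ has full dimension $|\Omega|-1$. Essential actions $a$ and $b$ are *neighbors* if $Q_a\cap Q_b$ has dimension $|\Omega|-2$. Let
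$$N_a=\{c:u_c=u_a\},\qquad N_{ab}=\{c:u_c=u_a+\alpha_c(u_b-u_a)\text{ for some }\alpha_c\in[0,1]\}.$$

A set $D\subseteq A$ *reveals* $g\in\mathbb R^\Omega$ if there are functions $f_c$ with $g(\omega)=\sum_{c\in D}f_c(y(c,\omega))$ for all $\omega$. A problem is

- *globally observable* if $A$ reveals $u_b-u_a$,
- *locally observable* if $N_{ab}$ reveals $u_b-u_a$,
- *self-observable* if $N_a$ reveals $u_b-u_a$,

in each case for all ordered pairs of neighbors $(a,b)$.

Each condition implies the one above it. The first two are standard. The third says that, with i.i.d. states, the signals of an essential action and its duplicates determine whether it is optimal. It rules out mistakes that are self-confirming in the sense of Fudenberg and Levine (1993).

If some benchmark is optimal in every state, all three errors are zero. The next theorem covers all other problems.

**Theorem 1.** *Fix a problem in which no benchmark is optimal in every state. As $\delta\to1$, the errors have the following orders, with upper and lower constants that depend only on the problem.*

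| Problem | $\varepsilon^C$ | $\varepsilon^E$ | $\varepsilon^R$ |
|---|---|---|---|
| Self-observable | $\sqrt{1-\delta}$ | $\sqrt{1-\delta}$ | $\sqrt{1-\delta}$ |
| Locally observable, not self-observable | $\sqrt{1-\delta}$ | $\sqrt{1-\delta}$ | $\sqrt{(1-\delta)\ln\frac1{1-\delta}}$ |
| Globally, not locally observable | $(1-\delta)^{1/3}$ | $(1-\delta)^{1/3}$ | $(1-\delta)^{1/3}$ |
| Not globally observable | $1$ | $1$ | $1$ |

The bandit problem belongs to the second row. For it we also determine the dependence on $n$.

**Theorem 2.** *Consider the bandit problem with $n\ge 2$ and $n(1-\delta)\le1$.*

*(a) Both $\varepsilon^C$ and $\varepsilon^E$ lie between $\frac1{120}\sqrt{n(1-\delta)}$ and $31\sqrt{n(1-\delta)}$.*

*(b) Let $z=(n-1)(1-\delta)$. As $z\to0$, uniformly in $n$,*
$$\varepsilon^R=\Big(\frac12+o(1)\Big)\sqrt{z\ln\frac1z}.$$

The proofs are in Appendix A.

### 3.3 Decision Rule

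We now describe the rule that attains the order of $\varepsilon^E$ in the second row. It has three ingredients.

- A *base rule* performs well under commitment. It has an internal state $G$ and plays a mixed action $\pi^G$.
- There are $J$ *trials*. Given $G$, a trial selects an action at random and converts the signal, possibly at random, into a score in $\{-1,0,1\}$.
- Each trial $j$ has a *promotion* $\Gamma_j$, which changes the state of the base rule.

In the bandit problem there is one trial per benchmark. With probability $1/2$, trial $j$ follows $j$ and scores the payoff. Otherwise it plays $\pi^G$ and scores minus the payoff. Promotion moves a share $1/n$ of the base rule's weights to $j$.

The rule has parameters $\nu\in(0,1]$ and $M\in\{2,3,\dots\}$. Each trial has a counter, initially zero. Independently across periods, a period is assigned to the base rule with probability $1/2$ and to each trial with probability $1/(2J)$.

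1. In a base period, play $\pi^G$ and update $G$.
2. In a period assigned to trial $j$, if counter $j$ is zero, raise it to one with probability $\nu$. If it is still zero, play $\pi^G$ and discard the signal. Otherwise run the trial and add its score to the counter.
3. If counter $j$ reaches $M$, reset it to zero and replace $G$ by $\Gamma_j(G)$.

Suppose that the scores of trial $j$, including those that she never collects, add up to $M+k$ over some stretch. Their running sum leaves each of the levels $0,\dots,k$ for the last time at some date. A trial opened on any of these dates never fails. She does not know these dates, but with exogenous states they do not depend on when she opens trial $j$. She therefore misses all of them with probability at most $(1-\nu)^{k+1}$. A responsive environment can instead wait for a trial to open and then make it fail.

### 3.4 Comparison to Other Decision Rules

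In the bandit problem, restarting an optimal commitment rule every $L$ periods gives an error bound of order $L(1-\delta)+\sqrt{n/L}$. The best $L$ gives $(n(1-\delta))^{1/3}$. Exp3.S gives a bound of order $\sqrt{n(1-\delta)\ln(n/(1-\delta))}$.

Theorem 2 shows that the logarithm can be removed with exogenous states. With responsive states it can be reduced to $\ln(1/z)$ and no further. This comparison is asymptotic, and we have not optimized the constants in part (a).

## 4 The Role of Commitment

Imagine that the decision maker will be judged against one benchmark $i$, whose identity is hidden. A *scenario* is a nonnegative measure $\mu$ on pairs $(i,\omega)$. Define
$$\lambda_i=\sum_\omega\mu(i,\omega),\qquad \lambda_i^{a,y}=\sum_{\omega:\,y(a,\omega)=y}\mu(i,\omega),\qquad r(a)=\sum_{i,\omega}\mu(i,\omega)\big(u(i,\omega)-u(a,\omega)\big).$$
For a nonempty bounded set $\mathcal G\subset\mathbb R^n$, define
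$$\Psi(\lambda)=\inf_{G\in\mathcal G}\lambda\cdot G,\qquad I(a)=\Psi(\lambda)-\sum_y\Psi(\lambda^{a,y}).$$
The function $\Psi$ is concave and positively homogeneous, so $I(a)\ge0$. If $\mu$ is a probability, then $I(a)=\Psi(\lambda)-\mathbb E\Psi(\lambda')$, where $\lambda'$ is the posterior after playing $a$.

One can read $\mathcal G$ as a scoring rule for forecasts of $i$. Then $\Psi$ measures uncertainty about $i$, and $I(a)$ is the information gained from $a$.

**Proposition 1.** *Let $\mathcal G\subset\mathbb R^n_+$ be compact and convex, let $A^*\subseteq A$, and let $\theta\ge0$. Suppose that in every probability scenario some $a\in A^*$ satisfies*
$$r(a)\le\theta+I(a).\tag{1}$$
*Then for every $G\in\mathcal G$ there are $\pi^G\in\Delta(A^*)$ and successors $G^{a,y}\in\mathcal G$ such that*
$$\sum_a\pi^G_a\Big[u(i,\omega)-u(a,\omega)+G_i^{a,y(a,\omega)}\Big]\le\theta+G_i\quad\text{for all }i,\omega.\tag{2}$$
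*The rule that plays $\pi^G$ and moves to $G^{a,y}$ has $R_i(h)\le\theta+(1-\delta)G_i$ in every responsive environment, where $G$ is its state at $h$.*

**Proposition 2.** *Fix any rule. Let $F_i(h)$ be the supremum of $R_i(h)$ over responsive environments, and let $\mathcal G=\{F(h):h\text{ reachable}\}$. Then in every scenario some action $a$ satisfies*
$$(1-\delta)\big(r(a)-\Psi(\lambda)\big)\le I(a).\tag{3}$$

These propositions show where commitment helps. A committed decision maker needs only one small vector in $\mathcal G$, from which she starts. Dynamic consistency needs all of them to be small, which bounds the slopes of $\Psi$.

In a self-observable problem the quadratic scoring rule suffices, and it is bounded. Otherwise, (3) forces $\Psi$ to have curvature at least of order $(1-\delta)/(\varepsilon x)$ where some benchmark has weight $x$, for $x$ from order $\varepsilon$ up to a constant. The slope must then vary by at least order $(1-\delta)\ln(1/\varepsilon)/\varepsilon$, and this cannot exceed $\varepsilon$.

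With exogenous states, promotions return the base rule to a good state when one is needed. Let $\bar g_j(G,\omega)$ be the expected score of trial $j$.

**Proposition 3.** *Let the base rule be as in Proposition 1. Suppose there are constants $w>0$, $B_1,B_2\ge0$ and $m_{ij}\ge0$, with $\sum_jm_{ij}\le m$, such that for all $G,\omega,i,j$:*

*(i) the expected payoff of trial $j$ is $u(\pi^G,\omega)+w\,\bar g_j(G,\omega)$;*

*(ii) $u(i,\omega)-u(\pi^G,\omega)\le\sum_jm_{ij}\,\bar g_j(G,\omega)$;*

*(iii) $\Gamma_j(G)\in\mathcal G$ and $\Gamma_j(G)_i\le G_i+B_1$, and also $\Gamma_j(G)_i\le B_2$ if $m_{ij}>0$.*

*If $wM\ge2B_1$, then the rule of Section 3.3 has, for exogenous environments, the error bound*
$$\theta+w\nu+(1-\delta)\big[2Jm(M+1/\nu)+2B_2+wJM\big].\tag{4}$$

The proofs are in Appendix B.

## 5 Extensions

**Continuous payoffs.** Theorem 2 also holds for bandits with payoffs in $[0,1]$. The decision maker replaces each observed payoff by a binary draw with that mean. Inequality (2) survives averaging over binary states, and an exogenous sequence becomes a random exogenous binary sequence. The lower bounds apply unchanged.

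**A rolling horizon.** Suppose that, in the bandit problem, she cares after every history about total regret over the next $T\ge n$ periods. The proofs of Propositions 1 and 3 use only that the weights on periods are nonincreasing. So the upper bounds hold for average regret with $1/T$ in place of $1-\delta$.

Conversely, suppose a rule has regret at most $\varepsilon T$ on every such window. Its regret over any $l$ periods is at most $\varepsilon(l+T)$, since the last window can be completed by states in which all payoffs are equal. Summation by parts gives the error bound $2\varepsilon$ at $\delta=1-1/T$.

The optimal regret per window is therefore $\Theta(\sqrt{nT})$ with exogenous states. With responsive states it is $\Theta(\sqrt{nT\ln(T/n)})$ as $T/n\to\infty$.

## 6 Conclusion

We have found the order of the smallest dynamically consistent error in every finite partial monitoring problem. Commitment is worth more than a constant factor only if states respond to play and the problem is locally observable but not self-observable.

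Our base rules are obtained from a minimax problem in each period, and closed forms would be useful. We have not determined the leading constant for bandits with exogenous states, or how the constants in Theorem 1 grow with the size of the problem.

## Appendix A. Proofs of the Theorems

We use the following fact twice. If $\phi$ is concave, $\mathbb EX=x$ and $|X-x|\le s$, then, since $\phi$ lies above its chord,
$$\phi(x)-\mathbb E\phi(X)\le\phi(x)-\tfrac12\big[\phi(x-s)+\phi(x+s)\big].\tag{5}$$

### A.1 Proof of Theorem 1

Assume $\delta\ge1/2$. The letter $C$ denotes positive constants that depend only on the problem. We begin with standard geometric facts (compare Lattimore and Szepesvári, 2019a, 2019b).

**Lemma 1.**

*(a) If $a$ is essential, $q\in Q_a$ and $q'\in\Delta(\Omega)$, there is a chain of neighbors $a=a_0,\dots,a_l$, with $l<n$, such that $q'\in Q_{a_l}$ and $u_{a_k}\cdot q$ is nonincreasing in $k$.*

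*(b) If $a$ is essential and $i\in A$, there are $\kappa^i_{ab}\ge0$ with $u_i-u_a\le\sum_b\kappa^i_{ab}(u_b-u_a)$ in every state, where $b$ ranges over the neighbors of $a$.*

*(c) If $a$ and $b$ are neighbors, there is a full-support belief $q^0$ at which the set of optimal actions is $N_{ab}$.*

*Proof.* The sets $Q_b$ of essential actions cover $\Delta(\Omega)$. Two of them with distinct payoff vectors that are not neighbors intersect in codimension at least two. So for a dense set of $q$ in the interior of $Q_a$, the segment $[q,q')$ avoids all such intersections.

Along this segment the maximal payoff is convex and piecewise linear. Its pieces belong to essential actions $a=a_0,\dots,a_l$, and consecutive ones are neighbors. By convexity, $u_{a_k}\cdot q$ strictly decreases and $u_{a_k}\cdot q'$ strictly increases in $k$. There are finitely many chains, so taking limits in $q$ gives (a).

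If $q'\notin Q_a$, then $l\ge1$ and the neighbor $a_1$ strictly beats $a$ at $q'$. Hence the inequalities for the neighbors of $a$ define $Q_a$, and Farkas' lemma gives (b). Since $Q_a\neq\Delta(\Omega)$, every essential action has a neighbor.

For (c), take $q^0$ in the relative interior of $Q_a\cap Q_b$. This set spans the hyperplane orthogonal to $u_b-u_a$. The hyperplane passes through the interior of the simplex, so $q^0$ has full support. An action $c$ that is optimal at $q^0$ is optimal on all of $Q_a\cap Q_b$, so $u_c-u_a=\alpha_c(u_b-u_a)$. Since $c$ beats neither $a$ on $Q_a$ nor $b$ on $Q_b$, we have $\alpha_c\in[0,1]$. The converse is immediate. □

**Step 1: Lower bounds for all three errors.** Take neighbors $a,b$ and a set $D$ that does not reveal $u_b-u_a$. By linear algebra there is $\eta\in\mathbb R^\Omega$ with $(u_b-u_a)\cdot\eta=1$ that is orthogonal to constants and to every function of $y(c,\cdot)$, $c\in D$. This includes $D=\emptyset$, since $u_b-u_a$ is not constant.

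Let $q^\pm=q^0\pm\Delta\eta$, and let
$$r^-(c)=(u_a-u_c)\cdot q^-,\qquad r^+(c)=(u_b-u_c)\cdot q^+.$$
Every action in $D$ has the same signal distribution under $q^+$ and $q^-$. There is $\Delta_0>0$ such that, for $0<\Delta\le\Delta_0$, both are full-support beliefs and
$$\begin{aligned}
&r^-(c)=\alpha_c\Delta,\quad r^+(c)=(1-\alpha_c)\Delta&&\text{for }c\in N_{ab},\\
&r^\pm(c)\ge\Delta_0&&\text{for }c\notin N_{ab},\\
&|q^+(\omega)/q^-(\omega)-1|\le\Delta/\Delta_0&&\text{for all }\omega.
\end{aligned}\tag{6}$$

Suppose a rule has regret at most $\varepsilon\in(0,\Delta_0/32]$ at the empty history in every exogenous environment. Set $\Delta=32\varepsilon$ and $T=\lceil1/(1-\delta)\rceil$. Let $P^\pm$ be the laws of the first $T$ actions and signals when states are i.i.d. from $q^\pm$. Since $r^\pm\ge0$ and $(1-\delta)\delta^{T-1}\ge1/(4T)$,
$$\mathbb E^\pm\sum_{t\le T}r^\pm(a_t)\le4\varepsilon T.\tag{7}$$

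Since $r^++r^-\ge\Delta$, the two expectations sum to at least $T\Delta(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between $P^+$ and $P^-$. Thus $\mathrm{TV}\ge3/4$. Pinsker's inequality, the chain rule and (6) give
$$1\le\mathrm{KL}(P^+\|P^-)\le(32\varepsilon/\Delta_0)^2\,\mathbb E^+\#\{t\le T:a_t\notin D\}.$$

There are three cases.

- With $D=\emptyset$, we get $C\varepsilon^2T\ge1$.
- If local observability fails, take $D=N_{ab}$. By (6) and (7), the expected count is at most $4\varepsilon T/\Delta_0$, so $C\varepsilon^3T\ge1$.
- If global observability fails, $D=A$ gives a contradiction. So the error is at least $\Delta_0/32$.

**Step 2: The logarithmic lower bound.** Suppose self-observability fails, and use the construction above with $D=N_a$. Take a rule with error bound $\varepsilon>0$ for responsive environments. With $F$ as in Proposition 2, let
$$\phi(x)=\inf_h\,[F_a(h)+xF_b(h)].$$
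States that are i.i.d. from $q^0$ show that $F_b\ge0$. So $\phi$ is concave with slopes in $[0,\varepsilon]$, and $\phi\le2\varepsilon$ on $[0,1]$.

Let $\alpha$ be the smallest positive $\alpha_c$ over $c\in N_{ab}$, and let $s=3\varepsilon/\Delta_0$. For an integer $1\le k\le\alpha/s$, put $x=ks$ and $\Delta=\Delta_0/k$. Consider the scenario with $\mu(a,\cdot)=q^-$, $\mu(b,\cdot)=xq^+$, and no other mass.

An action $c\in N_a$ has $I(c)=0$ and $r(c)=x\Delta=3\varepsilon>\phi(x)$. So the action $c$ that satisfies (3) lies outside $N_a$. It has $r(c)\ge r^-(c)\ge\alpha\Delta$, while $\phi(x)\le\frac23x\Delta\le\frac23\alpha\Delta$.

By homogeneity, $I(c)=\phi(x)-\mathbb E^-\phi(X)$, where $X$ is $x$ times the likelihood ratio of the signal. We have $\mathbb E^-X=x$, and $|X-x|\le s$ by (6). Hence (3) and (5) give
$$\frac{(1-\delta)\alpha\Delta_0}{3k}\le\phi(ks)-\tfrac12\big[\phi((k-1)s)+\phi((k+1)s)\big].$$
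Summed over $k$, the right-hand sides telescope to at most $s\varepsilon/2$. Therefore
$$\varepsilon^2\ge\frac{2\alpha\Delta_0^2}9\,(1-\delta)\ln\frac{\alpha\Delta_0}{3\varepsilon}.$$
Either $\varepsilon\ge(1-\delta)^{1/3}$, or the logarithm is at least $\frac14\ln\frac1{1-\delta}$ for $\delta$ near one. Both cases give the claimed bound.

**Step 3: Upper bounds in the first and third rows.** Fix a probability scenario. Let $\bar q$ be the distribution of the state and $q_i$ its distribution given $i$, with $q_i=\bar q$ if $\lambda_i=0$. Let $a^*$ be essential and optimal at $\bar q$. Let $d_{ic}$ be the $\ell_1$ distance between the signal distributions of $c$ under $q_i$ and $\bar q$. If $a,b$ are neighbors and $D$ reveals $u_b-u_a$, then
$$(u_b-u_a)\cdot(q_i-\bar q)\le C\max_{c\in D}d_{ic}.\tag{8}$$

For $\beta>0$, let $\mathcal G$ be the convex hull of the vectors $(\beta\|e_i-\sigma\|_2^2)_{i\in A}$, $\sigma\in\Delta(A)$, where $e_i$ is a unit vector. Then $\mathcal G\subset[0,2\beta]^n$, and $\Psi(\lambda)=\beta(1-\|\lambda\|_2^2)$ on the simplex. So
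$$I(c)=\beta\,\mathbb E\|\lambda'-\lambda\|_2^2\ge\frac\beta n\Big(\sum_i\lambda_id_{ic}\Big)^2.$$

Take $D=N_{a^*}$ under self-observability and $D=A$ under global observability. By Lemma 1(b), the optimality of $a^*$, and (8), some $c\in D$ satisfies
$$r(a^*)\le\sum_i\lambda_i\sum_b\kappa^i_{a^*b}\,(u_b-u_{a^*})\cdot(q_i-\bar q)\le C\sqrt{I(c)/\beta}.$$

In the first case, $r(c)=r(a^*)\le C^2/\beta+I(c)$. So (1) holds with $\theta=C^2/\beta$. In the second case, either $I(c)\ge1\ge r(c)$ or $r(a^*)\le C/\sqrt\beta$. So (1) holds with $\theta=C/\sqrt\beta$.

Proposition 1 gives $\varepsilon^R\le\theta+2\beta(1-\delta)$. Choose $\beta=(1-\delta)^{-1/2}$ and $\beta=(1-\delta)^{-2/3}$, respectively. The upper bound in the fourth row is trivial.

**Step 4: Upper bounds on $\varepsilon^C$ and $\varepsilon^R$ in the second row.** Let $A^*$ be the union of the sets $N_{ab}$. Let $\mathcal G$ be the convex hull of the vectors $(-\beta\ln\sigma_i)_{i\in A}$, where $\sigma\in\Delta(A)$ and all $\sigma_i\ge(1-\delta)/n$.

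On the simplex, $\Psi$ is at least $\beta$ times Shannon entropy. The choice $\sigma_i=\delta\lambda_i+(1-\delta)/n$ shows that the excess is at most $2\beta(1-\delta)$. So, by Pinsker's inequality,
$$I(c)\ge\tfrac12\beta\lambda_id_{ic}^2-2\beta(1-\delta)\quad\text{for all }i,c.\tag{9}$$

Put
$$\ell_c=(u_{a^*}-u_c)\cdot\bar q\ge0,\qquad\rho_i=\max_b\,(u_b-u_{a^*})\cdot q_i\ge0,\qquad\rho=\sum_i\lambda_i\rho_i.$$
Then $r(c)\le\rho+\ell_c$ for every $c$.

If $\rho>0$, choose $i$ with $\lambda_i\rho_i\ge\rho/n$. Take the chain of Lemma 1(a) from $a^*$, with $q=\bar q$ and $q'=q_i$. Summing (8) along it gives
$$\rho_i+\ell_{a_l}=(u_{a_l}-u_{a^*})\cdot(q_i-\bar q)\le Cd_{ic}$$
for some $c$ in one of the sets $N_{a_{k-1}a_k}$. The chain is monotone, so $\ell_c\le\ell_{a_l}$. With $C_1=2C^2n^2$ we obtain
$$\tfrac12\lambda_id_{ic}^2\ge\frac{\lambda_i\rho_i(\rho_i+\ell_c)}{2C^2}\ge\frac{\rho(\rho+\ell_c)}{C_1}.$$

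If $\rho>C_1/\beta$, then (9) gives $r(c)\le I(c)+2\beta(1-\delta)$. Otherwise $r(a^*)\le C_1/\beta$. So (1) holds on $A^*$ with
$$\theta=C_1/\beta+2\beta(1-\delta).$$

Start the rule of Proposition 1 at the uniform $\sigma$. Then
$$\varepsilon^C\le\theta+\beta(1-\delta)\ln n,\qquad\varepsilon^R\le\theta+\beta(1-\delta)\ln\frac n{1-\delta}.$$
Optimizing $\beta$ in each bound gives the stated orders.

**Step 5: The upper bound on $\varepsilon^E$ in the second row.** Use the base rule of Step 4 with $1/\beta=\nu=\sqrt{1-\delta}$. It plays only actions in $A^*$. So there is a mixture $\hat\pi^G$ of essential actions with the same payoff vector as $\pi^G$.

Create one trial for each ordered pair of neighbors $(a,b)$. Let $f_c$, $c\in N_{ab}$, be functions that reveal $u_b-u_a$. Let $\bar\alpha_{ab}>0$ be the average of $\alpha_c$ over $N_{ab}$.

The trial draws $a'$ from $\hat\pi^G$. If $a'\ne a$, it plays $a'$ and scores zero. Otherwise it plays a uniformly drawn $c\in N_{ab}$, observes $y$, and draws a score in $\{-1,1\}$ with mean $\bar\alpha_{ab}|N_{ab}|f_c(y)/w$. The constant $w$ is large enough that all these means lie in $[-1,1]$.

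The trial's expected gain over $\pi^G$ is
$$\hat\pi^G_a\,\bar\alpha_{ab}\big(u(b,\omega)-u(a,\omega)\big)=w\,\bar g_{ab}(G,\omega),$$
which is condition (i) of Proposition 3. Lemma 1(b) gives (ii) with $m_{i,ab}=w\kappa^i_{ab}/\bar\alpha_{ab}$. Let every promotion reset $G$ to the vector with all entries $\beta\ln n$. Then (iii) holds with $B_1=B_2=\beta\ln n$. With $M=2+\lceil2B_1/w\rceil$, the bound (4) is $O(\sqrt{1-\delta})$. ■

### A.2 Proof of Theorem 2

**Step 1: A scoring rule for bandits.** Fix $\beta>0$, $\gamma\in(0,1]$ and $K\ge1$. Let $v_0=\gamma/n$ and $v_1=(\gamma+K)/n$, and define on $[0,1]$
$$\psi(p)=\frac K2p^2-\int_{v_0}^{v_1}\ln\Big(1+\frac pv\Big)dv.$$
Then
$$\psi'(p)=Kp-\ln\Big(1+\frac K{np+\gamma}\Big),\qquad\psi''(p)=K+\int_{v_0}^{v_1}\frac{dv}{(p+v)^2}.$$

On the simplex let $\Psi(\lambda)=\beta[\psi(1)-\sum_k\psi(\lambda_k)]$. Its tangent plane at $\sigma$ takes at $e_i$ the value
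$$G_i(\sigma)=\beta\Big[\psi(1)+\sum_k\big(\sigma_k\psi'(\sigma_k)-\psi(\sigma_k)\big)-\psi'(\sigma_i)\Big]\ge\Psi(e_i)=0.\tag{10}$$
Let $\mathcal G$ be the convex hull of the vectors $G(\sigma)$. It is compact and generates $\Psi$.

We have $\psi(1)\le K/2$ and $\psi'\le K$. By convexity,
$$-\sum_k\psi(\sigma_k)\le-n\psi(1/n)\le\int_0^1\ln(1+K/x)\,dx\le1+\ln(1+K).$$
Since $\frac32K+1+2\ln(1+K)\le4K$, it follows that
$$G_i(\sigma)\le\beta\big(4K+\ln(1/\gamma)\big),\qquad\text{and}\quad G_i(\sigma)\le4K\beta\ \text{ if }\sigma_i\ge1/n.\tag{11}$$

We claim that (1) holds with
$$\theta=\gamma+\frac{(n-1)(1+6/K)}{8\beta}.\tag{12}$$
Fix a probability scenario. Let $X_j$ be the posterior probability of $i=j$ after playing $j$, and let $t_j=\frac12\mathbb E|X_j-\lambda_j|$. Then
$$\sum_j\lambda_jr(j)=\sum_j\mathbb E\big[(X_j-\lambda_j)\,u(j,\omega)\big]\le\sum_jt_j.$$

For $v>0$, the variable $L=(X_j+v)/(\lambda_j+v)$ is positive with mean one. Pinsker's inequality gives
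$$\mathbb E[-\ln L]\ge\tfrac12\big(\mathbb E|L-1|\big)^2=\frac{2t_j^2}{(\lambda_j+v)^2}.$$
Also $\operatorname{Var}X_j\ge4t_j^2$. Integrating over $v$, and dropping the nonnegative contributions of the other coordinates, we get
$$I(j)\ge\beta\big[\mathbb E\psi(X_j)-\psi(\lambda_j)\big]\ge2\beta\psi''(\lambda_j)t_j^2.$$

Using $r(j)\le1$ and maximizing over each $t_j$,
$$\sum_j(\lambda_j+v_0)\big(r(j)-I(j)\big)\le\gamma+\frac1{8\beta}\sum_j\frac1{(\lambda_j+v_0)\psi''(\lambda_j)}.$$
Each term of the last sum is at most $1+(n\lambda_j+\gamma)/K$. The term with the largest $\lambda_j$ is also at most $1/(K\lambda_j)\le n/K$. So the sum is at most $n-1+3n/K\le(n-1)(1+6/K)$. The weights $\lambda_j+v_0$ sum to at least one, which proves the claim.

**Step 2: Upper bounds.** By Proposition 1, (11) and (12), the best $\beta$ gives
$$\varepsilon^R\le\gamma+\sqrt{\tfrac z2\,(1+6/K)\big(4K+\ln(1/\gamma)\big)}.$$
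Taking $\gamma=\sqrt z$ and $K=\sqrt{\ln(1/z)}$ proves the upper bound in (b).

For (a), take $K=1$, $\gamma=\nu$ and $\beta=n/\nu$, so that $\theta\le2\nu$. Starting at the uniform $\sigma$, with $\nu=\sqrt{n(1-\delta)}$, gives $\varepsilon^C\le6\sqrt{n(1-\delta)}$.

For $\varepsilon^E$, use the trials of Section 3.3. Their expected scores are $\frac12(u(j,\omega)-u(\pi^G,\omega))$. So (i) and (ii) hold with $J=n$, $w=1$ and $m_{ij}=2\cdot\mathbf 1\{i=j\}$.

Promotion $j$ replaces $\sigma$ by $(1-\frac1n)\sigma+\frac1ne_j$. Note that $0\le p\psi''(p)\le2$. Each summand in (10) is therefore increasing in $\sigma_k$ with slope at most $2$, so the sum rises by at most $2/n$. The term $-\psi'(\sigma_i)$ rises by at most $2\ln\frac n{n-1}\le4/n$. Together with (11), this gives (iii) with $B_1=6/\nu$ and $B_2=4n/\nu$. For a general $G\in\mathcal G$, fix a representation as a convex combination of vectors $G(\sigma)$ and promote each of them. This preserves (iii).

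With $M=\lceil12/\nu\rceil\le13/\nu$, the bound (4) is at most $3\nu+77n(1-\delta)/\nu$. Take $\nu=5\sqrt{n(1-\delta)}$. If this exceeds one, the claimed bound is trivial.

**Step 3: The lower bound in (a).** For $T\ge n$ and any rule, there are i.i.d. Bernoulli payoffs under which the expected regret against the best arm over $T$ periods is at least $\sqrt{nT}/20$ (Auer et al., 2002, Theorem 5.1 and its proof). Take $T=\lceil1/(1-\delta)\rceil\le2/(1-\delta)$. As in (7), this regret is at most $4\varepsilon T$, which gives the bound.

**Step 4: The lower bound in (b).** Take a rule with error bound $\varepsilon>0$ for responsive environments. We show that, for every $\xi\in(0,1)$,
$$(1+2\xi)^2\varepsilon^2\ge\frac z2\ln\frac\xi{90\varepsilon}.\tag{13}$$
This suffices. If $\varepsilon\le\sqrt{z\ln(1/z)}$ and $\xi=1/\ln(1/z)$, the logarithm in (13) is at least $(\frac12-o(1))\ln(1/z)$.

States with equal payoffs show that $0\le F_i\le\varepsilon$. Let $\varepsilon_0=\min_i\inf_hF_i(h)$. Label the arms $0,\dots,n-1$ so that arm $0$ attains this minimum, and put
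$$\phi(x)=\inf_h\Big[F_0(h)+\sum_{j\ge1}x_jF_j(h)\Big].$$
The slopes of $\phi$ in each coordinate lie in $[\varepsilon_0,\varepsilon]$, and $\phi(x)\le\varepsilon_0+\varepsilon\sum_jx_j$. Define
$$s=\frac{4(\varepsilon_0+2\xi\varepsilon)}{n-1},\qquad\bar k=\Big\lfloor\frac\xi{(n-1)s}\Big\rfloor,\qquad c_k=\frac{1-\delta}{2s}\Big(\frac1{k+1}-s\Big).$$
Note that $(n-1)s\le12\varepsilon$. If $\bar k=0$, then (13) is trivial, so assume $\bar k\ge1$. We claim that
$$\sum_{k=1}^{\bar k}c_k\le\varepsilon-\varepsilon_0.\tag{14}$$

Suppose not. Then there are numbers $d_1,\dots,d_{\bar k+1}$ with $d_k-d_{k+1}=c_k$, $d_1>\varepsilon$ and $d_{\bar k+1}<\varepsilon_0$. Let $\chi(k)=s(d_1+\dots+d_k)$. Choose $(k_j)\in\{0,\dots,\bar k+1\}^{n-1}$ to minimize
$$\phi(x)-\sum_j\chi(k_j),\qquad\text{where }x_j=k_js.$$

The slope bounds imply $1\le k_j\le\bar k$ for every $j$, because a step away from either end would lower the objective. Comparing the minimizer with its two neighbors in coordinate $j$ gives
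$$\phi(x)-\tfrac12\big[\phi(x-se_j)+\phi(x+se_j)\big]\le\frac s2c_{k_j}=\frac{1-\delta}4\Big(\frac1{k_j+1}-s\Big).\tag{15}$$

Now consider the scenario with $\lambda=(1,x)$ and the following independent binary payoffs, given $i$. Arm $0$ has mean $\frac12$. Arm $j\ge1$ has mean
$$p_j^+=\frac12+\frac1{4k_j}\ \text{ if }i=j,\qquad p_j^-=\frac12-\frac1{4(k_j+1)}\ \text{ if }i\ne j.$$

Arm $0$ is uninformative, so $I(0)=0$. Since $\sum_jx_j\le\xi$,
$$r(0)=\frac{(n-1)s}4=\varepsilon_0+2\xi\varepsilon>\phi(x).$$
So arm $0$ violates (3).

For arm $j\ge1$,
$$r(j)-r(0)=\frac{\sum_{i\ne j}\lambda_i}{4(k_j+1)}-\frac{x_j}{4k_j}\ge\frac14\Big(\frac1{k_j+1}-s\Big).$$
By homogeneity, $I(j)=\phi(x)-\mathbb E\phi(X)$, where $X$ differs from $x$ only in coordinate $j$. With probability $p_j^-$ that coordinate is $x_jp_j^+/p_j^-=x_j+s$. Otherwise it is
$$x_j\frac{1-p_j^+}{1-p_j^-}=x_j-s\,\frac{2k_j+1}{2k_j+3}.$$
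Its mean is $x_j$. So (5) and (15) give
$$I(j)\le(1-\delta)\big(r(j)-r(0)\big)<(1-\delta)\big(r(j)-\phi(x)\big).$$
Every arm thus violates (3). This contradicts Proposition 2 and proves (14).

Finally, $\bar ks\le1$ and $\bar k+1\ge\xi/(12\varepsilon)$, so
$$\sum_{k=1}^{\bar k}\Big(\frac1{k+1}-s\Big)\ge\ln(\bar k+1)-2\ge\ln\frac\xi{90\varepsilon}.$$
Multiplying (14) by $(n-1)s/4$ gives
$$(\varepsilon-\varepsilon_0)(\varepsilon_0+2\xi\varepsilon)\ge\frac z8\ln\frac\xi{90\varepsilon}.$$
The left-hand side is at most $(1+2\xi)^2\varepsilon^2/4$, which proves (13). ■

## Appendix B. Proofs of the Propositions

For every bounded nonnegative sequence $(X_t)$, summation by parts gives
$$\sum_{t\ge t_1}\delta^{t-t_1}(X_t-X_{t+1})\le X_{t_1}.\tag{16}$$

### B.1 Proof of Proposition 1

Fix $G$. The collections $(\pi,(W^{a,y}))$ with $\pi\in\Delta(A^*)$ and $W^{a,y}\in\pi_a\mathcal G$ form a compact convex set. For a probability scenario $\mu$, consider
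$$\sum_a\Big[\pi_ar(a)+\sum_y\lambda^{a,y}\cdot W^{a,y}\Big]-\lambda\cdot G.$$
This is affine in the collection and linear in $\mu$. Since $\lambda\cdot G\ge\Psi(\lambda)$, its minimum over collections is at most $\min_{a\in A^*}[r(a)-I(a)]\le\theta$.

By the minimax theorem, one collection keeps it at most $\theta$ for all $\mu$. Set $\pi^G=\pi$ and $G^{a,y}=W^{a,y}/\pi_a$, with any successor if $\pi_a=0$. Taking point masses $\mu$ gives (2).

By (2), the conditional expected regret in period $t$ is at most $\theta+G_{t,i}-\mathbb E_tG_{t+1,i}$. Now apply (16). ■

### B.2 Proof of Proposition 2

A responsive environment can choose any state $\omega$ after $h$. It can then choose a nearly worst continuation separately for each action and signal. If $\pi$ is the rule's mixed action at $h$, it follows that
$$F_i(h)\ge\sum_{a:\,\pi_a>0}\pi_a\Big[(1-\delta)\big(u(i,\omega)-u(a,\omega)\big)+\delta F_i\big(h,a,y(a,\omega)\big)\Big].$$
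Multiply by $\mu(i,\omega)$ and sum. The successor histories are reachable, so
$$\lambda\cdot F(h)\ge\min_a\Big[(1-\delta)r(a)+\delta\big(\Psi(\lambda)-I(a)\big)\Big].$$
Taking the infimum over $h$ gives $(1-\delta)(r(a)-\Psi(\lambda))\le\delta I(a)\le I(a)$ for some $a$. ■

### B.3 Proof of Proposition 3

We prove the bound from an arbitrary base state and arbitrary counters. This suffices, because after any reachable history the play is a mixture over such configurations, with weights that do not depend on future states.

Call the current period $0$. Fix the sequence of states and a benchmark $i$. Let $\zeta_t$ indicate a promotion in period $t$. Let $\tau_j$ be the first period in which trial $j$ is promoted, and let $\tau=\min\{\tau_j:m_{ij}>0\}$. These dates may be infinite. Write the regret in period $t$ as $D_t-P_t$, where
$$D_t=u(i,\omega_t)-u(\pi^{G_t},\omega_t),\qquad P_t=u(a_t,\omega_t)-u(\pi^{G_t},\omega_t).$$

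**Step 1: Regret until the promotion.** Draw all randomness in advance. This consists of the assignment of periods, the draws that determine actions and scores, and an independent opening coin for each trial and period, which shows heads with probability $\nu$.

If period $t$ is assigned to $j$, let $g_{j,t}$ be the score that the trial would yield, whether or not it is run. Otherwise let $g_{j,t}=0$. Then $\mathbb E_tg_{j,t}=\bar g_j(G_t,\omega_t)/(2J)$.

Fix $j$, and condition on all randomness except its opening coins. Compare actual play with a shadow play in which $j$ is never promoted. States are exogenous, and periods assigned to $j$ affect $G$ and the other counters only through promotions. So the two plays have the same $g_{j,t}$ for $t\le\tau_j$. The shadow scores do not depend on the opening coins of $j$. Let $S_t$ be their partial sums, with $S_{-1}=0$.

Let $k\ge0$, and suppose that $S$ first reaches $M+k$ in period $t^*$. For $l=0,\dots,k$, let $t_l\le t^*$ be the last period in which $S$ steps from $l$ to $l+1$. These periods are distinct and are assigned to $j$, and $S\ge l+1$ on $[t_l,t^*]$.

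Suppose that the coin in period $t_l$ shows heads and that $j$ has not yet been promoted. Then the trial is run in that period. From then on, up to promotion or $t^*$, the counter at the end of period $t$ is at least $1+S_t-l>0$. It therefore reaches $M$ before $t^*$. Hence
$$\Pr\Big(\sup_{t\le\tau_j}S_t\ge M+k\Big)\le(1-\nu)^{k+1},\qquad\text{so}\qquad\mathbb E\sup_{t\le\tau_j}S_t^+\le M+\frac1\nu.$$

If $m_{ij}>0$, summation by parts gives $\sum_{t\le\tau}\delta^tg_{j,t}\le\sup_{t\le\tau_j}S_t^+$. The event $\{t\le\tau\}$ is determined before period $t$. So (ii) yields
$$\mathbb E\sum_{t\le\tau}\delta^tD_t\le2Jm(M+1/\nu).\tag{17}$$

**Step 2: Regret after the promotion.** The base rule is updated with probability $1/2$. By (2) and (iii),
$$D_t\le\theta+2\,\mathbb E_t\big[G_{t,i}-G_{t+1,i}+B_1\zeta_t\big].$$
If $\tau$ is finite, then $G_{\tau+1,i}\le B_2$. So (16) gives
$$\mathbb E\sum_{t>\tau}\delta^tD_t\le\frac\theta{1-\delta}+2B_2+2B_1\,\mathbb E\sum_t\delta^t\zeta_t.\tag{18}$$

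**Step 3: Profit from trials.** Let $Z_t\in[0,JM]$ be the sum of the counters at the start of period $t$. It rises by one at an opening, changes by the realized score, and falls by $M$ at a promotion. An opening has probability at most $\nu$. By (i),
$$\mathbb E_tP_t\ge w\,\mathbb E_t\big[Z_{t+1}-Z_t+M\zeta_t-\nu\big].$$
By (16),
$$\mathbb E\sum_t\delta^tP_t\ge wM\,\mathbb E\sum_t\delta^t\zeta_t-wJM-\frac{w\nu}{1-\delta}.\tag{19}$$

Add (17) and (18), and subtract (19). Since $wM\ge2B_1$, the promotion terms have a nonpositive sum. Multiplying by $1-\delta$ gives (4). ■

## References

Abreu, D., D. Pearce, and E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica 58*, 1041–1063.

Audibert, J.-Y. and S. Bubeck (2010). Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research 11*, 2785–2836.

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. E. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing 32*, 48–77.

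Aumann, R. J. and M. Maschler (1995). *Repeated Games with Incomplete Information*. MIT Press.

Bartók, G., D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research 39*, 967–997.

Besbes, O. and A. Muharremoglu (2013). On implications of demand censoring in the newsvendor problem. *Management Science 59*, 1407–1424.

Daniely, A., A. Gonen, and S. Shalev-Shwartz (2015). Strongly adaptive online learning. In *Proceedings of ICML*.

Daniely, A. and Y. Mansour (2019). Competitive ratio versus regret minimization: achieving the best of both worlds. arXiv:1904.03602.

Fudenberg, D. and D. Levine (1993). Self-confirming equilibrium. *Econometrica 61*, 523–545.

Hannan, J. (1957). Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games, Vol. III*, pp. 97–139. Princeton University Press.

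Kamble, V., P. Loiseau, and J. Walrand (2016). An approximate dynamic programming approach to repeated games with vector losses. arXiv:1603.04981.

Lattimore, T. and A. György (2021). Mirror descent and the information ratio. In *Proceedings of COLT*.

Lattimore, T. and C. Szepesvári (2019a). Cleaning up the neighborhood: a full classification for adversarial partial monitoring. In *Proceedings of ALT*.

Lattimore, T. and C. Szepesvári (2019b). An information-theoretic approach to minimax regret in partial monitoring. In *Proceedings of COLT*.

Luo, H., C.-Y. Wei, A. Agarwal, and J. Langford (2018). Efficient contextual bandits in non-stationary worlds. In *Proceedings of COLT*.

Marinov, T. V. and J. Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. In *Proceedings of NeurIPS*.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika 41*, 100–115.

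Qian, J. and C.-Y. Wei (2026). Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.

Russo, D. and B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research 17*(68), 1–30.

Schlag, K. H. and A. Zapechelnyuk (2017). Dynamic benchmark targeting. *Journal of Economic Theory 169*, 145–169.

Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*.
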